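# A Strong Law for Scale-Free MADGRAD and Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize when adaptive dual averaging converges with no assumption on the gradients. Consider i.i.d. convex losses on $\mathbb R^D$ whose expectation is finite and has a nonempty bounded set of minimizers. These are the classical conditions for consistency of empirical risk minimization. For a family of methods with MADGRAD's weights and momentum, we prove that the averaged iterate converges almost surely on every such problem if and only if the denominator is asymptotically scale-free. The losses may grow arbitrarily fast, the gradients may have no moment above the first, and no projection or step size tuning is needed. The convergence exponent depends only on gradient moments arbitrarily near the minimizers. The result covers Euclidean SOLO FTRL unchanged, and a rescaled MADGRAD. MADGRAD as published can diverge for every step size schedule. Finally, no estimator is consistent on all such problems if boundedness of the set of minimizers is dropped.

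## 1 Introduction

MADGRAD (Defazio and Jelassi [2021]) and Modernized Dual Averaging (MDA) (Jelassi and Defazio [2020]) are Follow-the-Regularized-Leader (FTRL) methods with momentum. The original analysis of MADGRAD assumes bounded gradients. Manjunath, following Orabona and Pál [2018], sought a scale-free analysis that bounds neither the gradients nor the domain, and left the case of momentum open. Regret bounds of this kind are expressed through the gradients at the algorithm's own iterates. They imply convergence only if those gradients can be controlled, and this is the step we address.

The natural benchmark is empirical risk minimization. For convex losses it is strongly consistent whenever the losses are integrable and the minimizers form a nonempty bounded set (Haberman [1989]; Brunel [2025], Theorem 4). Guarantees for stochastic gradient methods ask for more.

- **Fast growth.** Arbitrary growth has been handled by expanding truncations (Chen and Zhu [1986]), proximal steps (Asi and Duchi [2019]), and clipping with mini-batches (Mai and Johansson [2021]). The last two are the closest to our setting, and both assume second moments. In return, Asi and Duchi allow unbounded solution sets. Kovalev [2026] gives finite-time bounds under a prescribed growth condition.
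- **Heavy tails.** Liu [2025] obtains optimal rates for AdaGrad (Duchi et al. [2011]) under a moment of order $p>1$, on a bounded domain.
- **No projection.** The $O(T^{-1/2})$ bound of Ou and Wang [2026] for unprojected AdaGrad assumes smoothness, second moments and bounded iterates.

We show that scale-free dual averaging, with one subgradient per sample, needs nothing beyond the conditions for empirical risk minimization. We know of no earlier stochastic gradient method with this guarantee. We also show that, within a natural family, scale-freeness is necessary. Section 2 describes the algorithms, and Section 3 states and proves the results.

## 2 Algorithm Details

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. Let $f(x,\xi)$ be real-valued, convex in $x\in\mathbb R^D$ and measurable in $\xi$. Write $f_t=f(\cdot,\xi_t)$ and $F(x)=\mathbb E f(x,\xi)$.

A problem is **admissible** if $\mathbb E|f(x,\xi)|<\infty$ for every $x$ and $S=\operatorname{argmin}F$ is nonempty and bounded. We write $F^*=\min F$. Subgradients come from any measurable selection. The initial point is arbitrary, and we translate it to the origin.

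### 2.1 Algorithm Comparison

**Algorithm 1: Dual averaging with momentum**

> **Input:** weights $\lambda_t=t^q$ with $q\ge0$, and a momentum sequence $c_t\in[c,1]$ with $c>0$.
>
> Set $x_1=z_1=s_0=0$ and $v_0=0$. For $t=1,2,\dots$:
>
> 1. Receive $g_t\in\partial f_t(x_t)$.
> 2. Set $s_t=s_{t-1}+\lambda_tg_t$ and $v_t=\sqrt{v_{t-1}^2+\|g_t\|^2}$.
> 3. Compute a symmetric matrix $A_t$ from $g_1,\dots,g_t$.
> 4. Set $z_{t+1}=-A_t^{-1}s_t$, or $z_{t+1}=0$ if $v_t=0$.
> 5. Set $x_{t+1}=(1-c_{t+1})x_t+c_{t+1}z_{t+1}$.

The averaged iterate is $\bar x_T=\sum_{t\le T}\lambda_tx_t/\sum_{t\le T}\lambda_t$. We study denominators that satisfy, for every gradient sequence,

$$0=A_0\preceq A_1\preceq\cdots,\qquad \lambda_t\phi(v_t)I\preceq A_t\preceq K\lambda_t\phi(v_t)I. \tag{A}$$

Here $K\ge1$ is a constant, and $\phi$ is nondecreasing and positive on $(0,\infty)$ with $\phi(0)=0$. A jump at zero is allowed, so additive stabilizers are included. The method is **asymptotically scale-free** if

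$$0<\liminf_{v\to\infty}\frac{\phi(v)}v\le\limsup_{v\to\infty}\frac{\phi(v)}v<\infty .$$

For example, $q=0$, $c_t=1$ and $A_t=v_tI/\eta$ with $\eta>0$ give SOLO FTRL with the squared Euclidean regularizer (Orabona and Pál [2018]).

### 2.2 A Scale-Free Cube-Root Denominator

MADGRAD divides $s_t$ coordinatewise by $\sqrt[3]{\nu_t}+\epsilon$. Here $\nu_t=\sum_{i\le t}\lambda_i\,g_i\circ g_i$, the symbol $\circ$ is the Hadamard product, and the weights are $\lambda_t=\gamma_t\sqrt t$ for step sizes $\gamma_t$. This rule is not scale-free even when $\epsilon=0$: multiplying all gradients by $\sigma$ multiplies $z_{t+1}$ by $\sigma^{1/3}$.

We define **scale-free MADGRAD** as Algorithm 1 with $\lambda_t=\sqrt t$ and

$$A_t=\frac1\eta\operatorname{diag}\Big(\sqrt[3]{\lambda_t^2v_t\,\nu_t}+\epsilon\lambda_tv_t\Big),\qquad \eta,\epsilon>0 .$$

It stores one extra scalar, and its iterates do not change when the losses are multiplied by a positive constant. Since $\nu_{t,d}\le\lambda_tv_t^2$, condition (A) holds with $\phi(v)=\epsilon v/\eta$ and $K=1+1/\epsilon$.

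The new factor has a simple interpretation. With horizon $t$ and gradient bound $G$, the tuned step size of Defazio and Jelassi multiplies the update by a quantity of order $t^{-1/2}G^{-1/3}$. This equals $(\lambda_t^2v_t)^{-1/3}$ when $v_t=G\sqrt t$.

## 3 Theory

The main difficulty is stability. A distant iterate may produce a gradient so large that the method stalls for longer than it has run. We have no bound on such gradients. Convexity does, however, bound their *outward radial component* by the loss on one fixed ball. We combine this one-sided bound with a self-normalized estimate that needs only a first moment.

### 3.1 Proof of the Strong Law

Let $\mathbb E_{t-1}$ denote expectation given $\xi_1,\dots,\xi_{t-1}$. We start with two standard propositions.

**Proposition 1.** *For an admissible problem:*

1. *For each $R$ there is an integrable $G_R(\xi)$ bounding the norm of every subgradient of $f(\cdot,\xi)$ on $\{\|x\|\le R\}$.*
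2. *The sets $S_\zeta=\{F\le F^*+\zeta\}$ are compact and decrease to $S$ as $\zeta\downarrow0$.*

*Proof.* Let $H$ be the maximum of $|f(\cdot,\xi)|$ over the origin and the vertices of $[-R-1,R+1]^D$. On this cube, $f\le H$ and $f(y)\ge2f(0)-f(-y)\ge-3H$. A nonzero subgradient $g$ at $\|x\|\le R$ therefore satisfies $\|g\|\le f(x+g/\|g\|)-f(x)\le4H$.

For item 2, the continuous function $F$ has minimum greater than $F^*$ on a large sphere centered in $S$. By convexity it grows at least linearly outside that sphere. □

**Proposition 2** (Dubins and Savage [1965])**.** *Let $N_t$ be a square-integrable martingale with $N_0=0$ and predictable quadratic variation $\langle N\rangle_t$. For $a,b>0$,*

$$\mathbb P\big(\exists t:\ N_t\ge b+a\langle N\rangle_t\big)\le\frac1{1+ab}.$$

We also use summation by parts. If $0\le w_k\le\dots\le w_T$, then

$$\sum_{t=k}^Tw_ty_t\le w_T\max_{k\le j\le T+1}\sum_{t=j}^Ty_t. \tag{1}$$

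The first lemma is deterministic. It is the be-the-leader argument (Kalai and Vempala [2005]) together with an estimate of the lag caused by momentum. Define

$$a_t=\lambda_tv_t,\qquad b_t=a_t+\operatorname{tr}A_t,\qquad \rho_t=1+\max_{i\le t}\|z_i\|,\qquad W_t(u)=\tfrac12\|z_{t+1}-u\|_{A_t}^2,$$

where $\|y\|_A^2=y^\top Ay$ and $a_t=b_t=0$ for $t\le0$. With $\beta=1-c$ and $0^0=1$, define

$$\ell_t=\sum_{i=1}^t\beta^{t-i}\|z_{i+1}-z_i\|,\qquad e_t=\sum_{i=1}^t\beta^{t-i}(b_t-b_{i-1}).$$

**Lemma 1.** *Suppose the $A_t$ are nondecreasing and $ma_tI\preceq A_t\preceq Ma_tI$ for all $t$, where $m>0$. There is $C=C(m,M,D,c)$ such that*

$$\max\{\|z_t-x_t\|,\|z_{t+1}-x_t\|\}\le\ell_t,\qquad \lambda_t\|g_t\|\ell_t\le C\rho_te_t,\qquad \sum_{t\le T}e_t\le Ca_T, \tag{2}$$

*and, for every $u\in\mathbb R^D$,*

$$W_t(u)-W_{t-1}(u)\le\lambda_t\langle g_t,u-x_t\rangle+(C\rho_t+\|u\|^2)e_t. \tag{3}$$

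*Proof.* See A.1.

In the next two lemmas, $G\ge0$ is a measurable function of $\xi$. Lemma 2 is the main probabilistic step. Its right side contains the realized increments and has no logarithmic factor.

**Lemma 2.** *Let $\mathbb EG<\infty$ and $L,\kappa>0$. Let $Z_t$ be adapted with $-L\le Z_t\le G(\xi_t)$, and let $\mu_t\in[0,1]$ be predictable. Suppose $\mathbb E_{t-1}Z_t\le-\kappa$ on $\{\mu_t>0\}$. Then there is an almost surely finite $C$ such that, for all $k\le T$,*

$$\sum_{t=k}^T\mu_tZ_t\le C+4\Big(\sum_{t=1}^TZ_t^2\Big)^{1/2}.$$

*Proof.* See A.2.

Lemma 3 adapts the classical proofs of the Marcinkiewicz–Zygmund law and the upper law of the iterated logarithm.

**Lemma 3.** *Let $I_t\in\{0,1\}$ be predictable, and let $d_t$ be martingale differences with $|d_t|\le I_tG(\xi_t)$. Put*

$$n_T=\sum_{t\le T}I_t,\qquad X_T=\Big|\sum_{t\le T}d_t\Big|+\Big(\sum_{t\le T}I_tG(\xi_t)^2\Big)^{1/2}.$$

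1. *Suppose $\mathbb EG^p<\infty$ with $1\le p<2$. For every $\delta>0$ there is a summable sequence $\pi_j$, depending only on $p$, $\delta$ and the law of $G$, such that*
$$\mathbb P\big(\exists T:\ n_T\le2^j,\ X_T>\delta2^{j/p}\big)\le\pi_j .$$
*Consequently, almost surely, for every $\delta>0$ there is $C_\delta<\infty$ with $X_T\le C_\delta+\delta n_T^{1/p}$ for all $T$.*
2. *If $\mathbb EG^2<\infty$, then $X_T=O(\sqrt{T\log\log T})$ almost surely.*

*Proof.* See A.3.

We can now state the main result.

**Theorem 1.** *Fix $D\ge1$ and an instance of Algorithm 1 satisfying (A). The following are equivalent.*

- *(a) The method is asymptotically scale-free.*
- *(b) On every admissible problem, $F(\bar x_T)\to F^*$ almost surely.*

*When they hold, the following are also true on every admissible problem.*

1. *The sequences $x_t$ and $z_t$ are almost surely bounded.*
2. *Suppose that on some open set $U\supset S$ the subgradient norms of $f(\cdot,\xi)$ are bounded by $G_U(\xi)$, with $\mathbb EG_U^p<\infty$. Then, almost surely,*
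$$F(\bar x_T)-F^*=\begin{cases}o\big(T^{1/p-1}\big),&1\le p<2,\\[2pt] O\big(\sqrt{\log\log T/T}\big),&p=2.\end{cases}$$
3. *For SOLO FTRL and scale-free MADGRAD, the last iterate satisfies $F(x_T)\to F^*$ in probability.*

The method is not given $p$ or $U$, and $U$ may be arbitrarily small. For $p>1$, the exponents in item 2 match the minimax exponents for bounded domains with a global moment bound (Nemirovski and Yudin [1983]). Our statements are asymptotic, and their constants depend on the problem and the sample path.

*Proof.* Steps 1 and 2 assume (a). Steps 3 and 4 prove necessity. Item 3 is proved in A.4.

Under (a), the ratio $\phi(v)/v$ is bounded above and away from zero on $[v',\infty)$ for every $v'>0$. Take $v'$ to be the first nonzero value of $v_t$. Before that time $A_t=0$ and $a_t=0$. Lemma 1 therefore applies on each sample path, with $m$ and $M$ depending on the path. Below, $C$ denotes an almost surely finite quantity that does not depend on time.

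**Step 1: the iterates are bounded.** Fix $x^*\in S$ and $r>\max\{\|x^*\|,\operatorname{diam}S\}$. Let $G=G_{2r}$ and

$$2\kappa=\min_{\|\theta\|=1}\frac{F(x^*+r\theta)-F^*}{r}>0.$$

Choose $L>0$ with $\mathbb E(G-L)_+\le\kappa$.

Put $h_t=\|x_t-x^*\|$, and call round $t$ *far* if $h_t\ge r$. This event is predictable. On a far round let $\theta_t=(x_t-x^*)/h_t$. Convexity of $f_t$ gives

$$\langle g_t,\theta_t\rangle\ge\frac{f_t(x_t)-f_t(x^*)}{h_t}\ge\frac{f_t(x^*+r\theta_t)-f_t(x^*)}{r}=:Y_t .$$

However large $h_t$ is, $|Y_t|\le G(\xi_t)$ and $\mathbb E_{t-1}Y_t\ge2\kappa$.

On far rounds define

$$Z_t=\max\{-\langle g_t,\theta_t\rangle,-L\},\qquad \mu_t=\frac{h_t}{\rho_t+r},$$

and set both to zero on other rounds. The point $x_t$ is a convex combination of $z_1,\dots,z_t$, so $\mu_t\le1$. We have $-L\le Z_t\le G(\xi_t)$ and $|Z_t|\le\|g_t\|$. On far rounds $Z_t\le-Y_t+(G(\xi_t)-L)_+$, so $\mathbb E_{t-1}Z_t\le-\kappa$.

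Apply Lemma 2, and then (1) with the nondecreasing weights $w_t=\lambda_t(\rho_t+r)$. Simultaneously for all $k\le T$,

$$\sum_{\substack{k\le t\le T\\ t\text{ far}}}\lambda_t\langle g_t,x^*-x_t\rangle\le\sum_{t=k}^Tw_t\mu_tZ_t\le\lambda_T(\rho_T+r)(C+4v_T). \tag{4}$$

Fix $T$ with $v_T>0$. Since $v_T\ge v'$, the right side of (4) is at most $C\rho_Ta_T$.

Let $k\le T$ be the last round with $\|z_k-x^*\|\le2r$. It exists because $z_1=0$. We sum (3) with $u=x^*$ over $k\le t\le T$. The far rounds are covered by (4), and the other terms are bounded as follows.

- The initial potential satisfies $W_{k-1}(x^*)\le2Mr^2a_T$.
- If round $k$ is not far, then $\lambda_k\langle g_k,x^*-x_k\rangle\le ra_T$.
- If a round $t>k$ is not far, then $h_t<r<\|z_t-x_t\|\le\ell_t$. By (2), $\lambda_t\langle g_t,x^*-x_t\rangle\le C\rho_Te_t$.
- By (2), all terms containing $e_t$ sum to at most $C\rho_Ta_T$.

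It follows that

$$\frac{ma_T}2\|z_{T+1}-x^*\|^2\le W_T(x^*)\le C\rho_Ta_T .$$

The scale $a_T$ cancels, leaving $\|z_{T+1}\|\le r+\sqrt{C\rho_T}$. This also holds when $v_T=0$. Taking the maximum over earlier times gives $\rho_{T+1}\le1+r+\sqrt{C\rho_{T+1}}$. Hence $\sup_T\rho_T<\infty$, which is item 1.

**Step 2: convergence and local rates.** Choose $\zeta>0$ with $S_\zeta\subset U$. By Step 1, it suffices to work on the event $\{\sup_t\rho_t\le R\}$ for each fixed integer $R\ge r$. Let

$$\Delta_t=F(x_t)-F^*,\qquad d_t=\Delta_t-\big(f_t(x_t)-f_t(x^*)\big).$$

Summing (3) from $t=1$ gives the regret bound $\sum_{t\le T}\lambda_t\langle g_t,x_t-x^*\rangle\le C\lambda_Tv_T$. Convexity and (1) then give

$$\sum_{t\le T}\lambda_t\Delta_t\le C\lambda_T\Big(v_T+\max_{k\le T}\Big|\sum_{t\le k}d_t\Big|\Big). \tag{5}$$

Call round $t$ *inner* if $x_t\in S_\zeta$, and *outer* if $x_t\notin S_\zeta$ and $\|x_t\|\le R$. Both events are predictable. Let $n_T$ count the outer rounds up to $T$.

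On inner rounds, $|d_t|$ and $\|g_t\|$ are at most a fixed multiple of $G_U(\xi_t)+\mathbb EG_U$. On outer rounds the same holds with $G_R$. Apply Lemma 3 to the inner rounds with exponent $p$, and to the outer rounds with exponent $1$. Then (5) gives, for every $\delta>0$,

$$\sum_{t\le T}\lambda_t\Delta_t\le\lambda_T\big(\Xi_T+\delta n_T+C_\delta\big). \tag{6}$$

Here $\Xi_T$ is the inner contribution and does not depend on $\delta$. If $p<2$, then $\Xi_T=o(\psi_T)$ with $\psi_T=T^{1/p}$. If $p=2$, then $\Xi_T=O(\psi_T)$ with $\psi_T=\sqrt{T\log\log T}$.

Inequality (6) also bounds the number of outer rounds. For $T=2^j$, its left side is at least $\zeta2^{-q}\lambda_T(n_T-n_{T/2})$. Taking $\delta=\zeta2^{-q}/5$ gives

$$n_{2^j}\le\tfrac54\,n_{2^{j-1}}+C\psi_{2^j}\qquad(j\ge2).$$

Since $\psi_{2T}\ge\sqrt2\,\psi_T$ and $5/4<\sqrt2$, we obtain $n_T=O(\psi_T)$.

Insert this into (6). As $\delta$ is arbitrary, $\sum_{t\le T}\lambda_t\Delta_t$ is $o(\lambda_T\psi_T)$ for $p<2$ and $O(\lambda_T\psi_T)$ for $p=2$. Jensen's inequality and $\sum_{t\le T}\lambda_t\ge T\lambda_T/(q+1)$ prove item 2.

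By Proposition 1, the hypothesis of item 2 always holds with $p=1$. Thus (a) implies (b).

**Step 3: (b) fails if $\liminf\phi(v)/v=0$.** Fix a unit vector $x^*$. We construct a deterministic radial objective together with its trajectory.

At round $t$, put $h_t=\|x_t-x^*\|$, so that $h_1=1$. Return the gradient $g_t=\sigma_t(x_t-x^*)/h_t$, where $\sigma_t$ is to be chosen. By (A),

$$\|z_{t+1}\|\ge\frac{\sigma_t-\|s_{t-1}\|/\lambda_t}{K\,\phi\big(\sqrt{v_{t-1}^2+\sigma_t^2}\big)} .$$

With the past fixed, the right side is unbounded as $\sigma_t\to\infty$. Starting from $\sigma_0=0$, we can therefore choose $\sigma_t>\sigma_{t-1}$ so that $h_{t+1}\ge h_t+1$ and $\|\bar x_{t+1}\|\ge t$.

Let $\sigma(\cdot)$ be the increasing piecewise linear function through $(0,0)$ and all the points $(h_t,\sigma_t)$. Set

$$F(x)=\int_0^{\|x-x^*\|}\sigma(h)\,dh .$$

This function is convex and continuously differentiable, and its only minimizer is $x^*$. It satisfies $\nabla F(x_t)=g_t$ for every $t$. The method thus follows the constructed trajectory, and $F(\bar x_T)\to\infty$.

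**Step 4: (b) fails if $\limsup\phi(v)/v=\infty$.** Choose $1\le y_1<y_2<\cdots$ with $\phi(y_j)\ge8^jy_j$. Let $\xi$ be symmetric, with $\mathbb P(|\xi|=y_j+1)=2^{-j}/y_j$ and the remaining mass at zero. Then $\mathbb E|\xi|\le2$. For a unit vector $x^*$, let

$$f(x,\xi)=\|x-x^*\|+\xi\langle x^*,x\rangle .$$

This problem is admissible, with $F(x)=\|x-x^*\|$.

Put $T_j=\lceil3^jy_j\rceil$. The probability that $|\xi_t|\ne y_j+1$ for all $t\le T_j$ is at most $\exp(-(3/2)^j)$. Hence, almost surely, $v_{T_j}\ge y_j$ for all large $j$.

The strong law of large numbers gives $\|s_t\|\le C\lambda_tt$. So $\|z_{t+1}\|\le Ct/\phi(v_t)$ whenever $v_t>0$. In particular $\|z_t\|=O(t)$, and $\|z_t\|\le C(3/8)^j$ for $T_j<t\le4T_j$. Therefore

$$\max_{2T_j<t\le4T_j}\|x_t\|\le C(3/8)^j+CT_j\beta^{T_j}\longrightarrow0 .$$

These rounds carry at least half the weight of $\bar x_{4T_j}$. If $\bar x_T$ converged to $x^*$, their weighted mean would also converge to $x^*\ne0$. Convergence therefore fails almost surely. □

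**Corollary 1.** *For any prescribed positive step sizes and momentum parameters in $(0,1]$, MADGRAD as published, with any $\epsilon>0$, diverges on some continuously differentiable convex function with a unique minimizer, even with exact gradients. The same holds for MDA.*

*Proof.* Step 3 uses only that, with the past fixed, $\|z_{t+1}\|$ is unbounded in $\sigma_t$. This norm has order $\sigma_t^{1/3}$ for MADGRAD. It has order $\sigma_t$ for MDA, whose denominator does not depend on the gradients. □

### 3.2 Boundedness of the Solution Set Cannot Be Dropped

The remaining hypothesis on $S$ is needed by every method. An *estimator* $\hat x_T$ may be any measurable function of the entire losses $f_1,\dots,f_T$ and an independent random seed. The proof uses rare perturbations, an idea that goes back to Bahadur and Savage [1956].

**Theorem 2.** *For every sequence of estimators in $\mathbb R^2$ there is a problem with convex losses, $\mathbb E|f(x,\xi)|<\infty$ for all $x$, and $S\neq\emptyset$, on which $F(\hat x_T)$ does not converge to $F^*$ in probability.*

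*Proof.* Assume the estimators are consistent on all admissible problems, since otherwise there is nothing to prove. In coordinates $(x,y)$, define the convex functions

$$\chi=(x^2-y)_+,\qquad \tau_j=y-2jx+j^2,\qquad \omega_j=(\tfrac12-\tau_j)_+\qquad(j\ge1).$$

Note that $\tau_j=(x-j)^2+(y-x^2)$. Thus $\omega_j(j,j^2)=1/2$, while $\omega_j(i,i^2)=0$ for every integer $i\ne j$.

We will choose $\delta_0=1/8$ and $0<\delta_j\le\delta_{j-1}/2$. The distribution $P$ draws, for each $i\ge1$,

- the loss $\tau_i$ with probability $\delta_{i-1}$;
- the convex loss $(\omega_i-\delta_{i-1}\tau_i)/\delta_i$ with probability $\delta_i$.

It draws $\chi$ with the remaining probability $w\ge5/8$.

Let $P_j$ keep the first type of loss for $i\le j$ and the second for $i<j$, moving all other mass to $\chi$. Then $P_j$ depends only on $\delta_0,\dots,\delta_{j-1}$, and its total variation distance from $P$ is at most $4\delta_j$. If $w_j\ge5/8$ is its mass at $\chi$, its objective is

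$$\sum_{i<j}\omega_i+\delta_{j-1}(x-j)^2+\delta_{j-1}(y-x^2)_++(w_j-\delta_{j-1})(x^2-y)_+ .$$

The unique minimizer is $(j,j^2)$, so $P_j$ is admissible. By consistency and Proposition 1, there is $T_j\ge j$ such that $\omega_j(\hat x_{T_j})\ge1/4$ with probability at least $3/4$ under $P_j$. Set $\delta_j=\min\{\delta_{j-1}/2,\,1/(16T_j)\}$ and continue.

Under $P$, the same event has probability at least $3/4-4\delta_jT_j\ge1/2$.

At any fixed point, only finitely many $\omega_i$ are nonzero, and $\sum_i\delta_{i-1}|\tau_i|<\infty$. The losses are therefore integrable under $P$. Their mean is $F=w\chi+\sum_i\omega_i$, which is nonnegative and vanishes at the origin. Hence $P(F(\hat x_{T_j})-F^*\ge1/4)\ge1/2$ for every $j$. □

## 4 Conclusion

For dual averaging with denominators satisfying (A), asymptotic scale-freeness is equivalent to almost sure convergence under the conditions of convex empirical risk minimization. The convergence exponent is then set by the noise near the solution, and no estimator can dispense with boundedness of the solution set. Our proof uses a bounded condition number for $A_t$ and momentum parameters bounded away from zero. Purely coordinatewise denominators with $\epsilon=0$, and momentum with $c_t\to0$, remain open.

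## References

H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 2019. arXiv:1810.05633.

R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 1956.

V.-E. Brunel. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612, 2025.

H.-F. Chen and Y.-M. Zhu. Stochastic approximation procedures with randomly varying truncations. *Scientia Sinica, Series A*, 1986.

A. Defazio and S. Jelassi. Adaptivity without compromise: a momentumized, adaptive, dual averaged gradient method for stochastic optimization. arXiv:2101.11075, 2021.

L. E. Dubins and L. J. Savage. A Tchebycheff-like inequality for stochastic processes. *Proceedings of the National Academy of Sciences*, 1965.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 2011.

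S. J. Haberman. Concavity and estimation. *Annals of Statistics*, 1989.

S. Jelassi and A. Defazio. Dual averaging is surprisingly effective for deep learning optimization. arXiv:2010.10502, 2020.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

D. Kovalev. Stochastic non-smooth convex optimization with unbounded gradients. arXiv:2605.15522, 2026.

Z. Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. arXiv preprint, 2025.

V. V. Mai and M. Johansson. Stability and convergence of stochastic gradient clipping: beyond Lipschitz continuity and smoothness. arXiv:2102.06489, 2021.

S. Manjunath. A scale-free MADGRAD regret bound. Manuscript, Boston University.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018. arXiv:1601.01974.

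W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

## A Appendix

### A.1 Proof of Lemma 1

We have $z_1=x_1$ and $z_t-x_t=(1-c_t)(z_t-x_{t-1})$ for $t\ge2$. Induction gives $\|z_t-x_t\|\le\beta\ell_{t-1}\le\ell_t$ and $\|z_{t+1}-x_t\|\le\ell_t$. This is the first bound in (2).

The identity $A_iz_{i+1}=-s_i$ implies

$$A_i(z_{i+1}-z_i)=-\lambda_ig_i-(A_i-A_{i-1})z_i .$$

If $v_i=0$ the step is zero. Otherwise, bounding the norm of $A_i-A_{i-1}\succeq0$ by its trace,

$$\|z_{i+1}-z_i\|\le\frac1m\left(\frac{\|g_i\|}{v_i}+\rho_i\frac{b_i-b_{i-1}}{a_i}\right). \tag{7}$$

Let $i\le t$ with $v_i>0$. Using $\|g_j\|^2\le2v_j(v_j-v_{j-1})$,

$$\begin{aligned}
\frac{\|g_t\|\|g_i\|}{v_i}&=\frac{\|g_t\|\|g_i\|}{v_t}+\frac{\|g_t\|\|g_i\|}{v_tv_i}(v_t-v_i)\\
&\le\frac{\|g_t\|^2}{2v_t}+\frac{\|g_i\|^2}{2v_i}+(v_t-v_i)\le2(v_t-v_{i-1}).
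\end{aligned}$$

Moreover $\lambda_t(v_t-v_{i-1})\le a_t-a_{i-1}\le b_t-b_{i-1}$. Since $\lambda_t\|g_t\|\le a_t$ and $b_i\le(1+DM)a_i$, we also have

$$\lambda_t\|g_t\|\frac{b_i-b_{i-1}}{a_i}\le(b_i-b_{i-1})+(a_t-a_i)\frac{b_i}{a_i}\le(1+DM)(b_t-b_{i-1}).$$

With (7), these give $\lambda_t\|g_t\|\|z_{i+1}-z_i\|\le C\rho_t(b_t-b_{i-1})$. Multiplying by $\beta^{t-i}$ and summing proves the second bound in (2).

For $0\le k\le T$, telescoping gives

$$\sum_{t=k+1}^Te_t\le\sum_{j\ge0}\beta^j\sum_{t=k+1}^T(b_t-b_{t-j-1})\le\sum_{j\ge0}(j+1)\beta^j(b_T-b_{k-j}). \tag{8}$$

For $k=0$ the right side is $b_T/c^2$, which proves the third bound in (2).

Finally, let $\Phi_t(y)=\langle s_t,y\rangle+\frac12\|y\|_{A_t}^2$. It is minimized at $z_{t+1}$, and $W_t(u)=\Phi_t(u)-\Phi_t(z_{t+1})$. Monotonicity of $A_t$ gives

$$\begin{aligned}
\Phi_t(u)-\Phi_{t-1}(u)&\le\lambda_t\langle g_t,u\rangle+\tfrac12\|u\|^2e_t,\\
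\Phi_t(z_{t+1})-\Phi_{t-1}(z_t)&\ge\Phi_t(z_{t+1})-\Phi_{t-1}(z_{t+1})\ge\lambda_t\langle g_t,z_{t+1}\rangle .
\end{aligned}$$

Subtract, and use (2) to replace $z_{t+1}$ by $x_t$. This proves (3). □

### A.2 Proof of Lemma 2

Let $Q_0=0$ and $Q_t=(Q_{t-1}+\mu_tZ_t)_+$. This is Lindley's recursion, and $Q_T\ge\sum_{t=k}^T\mu_tZ_t$ for every $k$. Squaring and summing gives

$$Q_t^2\le\sum_{i\le t}Z_i^2+2\sum_{i\le t}\mu_iQ_{i-1}Z_i. \tag{9}$$

Fix $\alpha=2^j$ with $j\ge0$. Define

$$Z_t'=\min\{Z_t,\alpha\},\qquad H_t=\mu_t\min\{Q_{t-1},2\alpha\},\qquad \sigma_j^2=L^2+\mathbb E\min\{G,\alpha\}^2 .$$

The martingale $N_t=\sum_{i\le t}H_i(Z_i'-\mathbb E_{i-1}Z_i')$ has bounded increments, and $\langle N\rangle_t\le2\alpha\sigma_j^2\sum_{i\le t}H_i$. Truncation from above preserves the negative drift. Hence

$$\sum_{i\le t}H_iZ_i'\le N_t-\kappa\sum_{i\le t}H_i\le N_t-\frac{\kappa}{2\alpha\sigma_j^2}\langle N\rangle_t .$$

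By Proposition 2,

$$\mathbb P\Big(\exists t:\ \sum_{i\le t}H_iZ_i'\ge\alpha^2\Big)\le\frac{2\sigma_j^2}{\kappa2^j}. \tag{10}$$

For $y\ge0$, splitting the sum at $2^j=y$ gives $\sum_{j\ge0}2^{-j}\min\{y,2^j\}^2\le4y$. Therefore $\sum_j2^{-j}\sigma_j^2\le2L^2+4\mathbb EG<\infty$. By the Borel–Cantelli lemma, there is almost surely a $j_0$ such that the event in (10) fails for all $j\ge j_0$.

Given $T$, take the smallest $j\ge j_0$ with $\sum_{t\le T}Z_t^2\le\alpha^2$. Then $Z_t'=Z_t$ for $t\le T$.

We show by induction that $Q_t\le2\alpha$ for $t\le T$. If this holds before time $t$, then $H_i=\mu_iQ_{i-1}$ for $i\le t$, and (9) gives $Q_t^2\le3\alpha^2$. Consequently

$$Q_T\le2\alpha\le2^{j_0+1}+4\Big(\sum_{t\le T}Z_t^2\Big)^{1/2}.\qquad\square$$

### A.3 Proof of Lemma 3

**Item 1.** Put $n=2^j$ and $y=n^{1/p}$. Multiply $I_t$ and $d_t$ by the predictable indicator $\mathbf 1\{n_t\le n\}$, so that at most $n$ rounds are selected. Outside an event of probability at most $n\mathbb P(G>y)$, every selected round has $G(\xi_t)\le y$.

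Let $d_t'=d_t\mathbf 1\{G(\xi_t)\le y\}$. For all large $j$,

$$\sum_t|\mathbb E_{t-1}d_t'|\le n\,\mathbb E[G;\,G>y]\le y\,\mathbb E[G^p;\,G>y]\le\delta y/3 .$$

Apply Doob's maximal inequality to $\sum_t(d_t'-\mathbb E_{t-1}d_t')$, and Markov's inequality to the truncated sum of squares. For large $j$ we may then take

$$\pi_j=n\,\mathbb P(G>y)+\frac{18n}{\delta^2y^2}\,\mathbb E[G^2;\,G\le y],$$

and we take $\pi_j=1$ for the remaining $j$. This sequence is summable, because

$$\sum_{2^j<G^p}2^j\le2G^p,\qquad \sum_{2^j\ge G^p}2^{j(1-2/p)}G^2\le C_pG^p .$$

The almost sure bound follows from the Borel–Cantelli lemma, applied for each rational $\delta$, by rounding $n_T$ up to a power of two.

**Item 2.** For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. So for each real $\theta$,

$$\exp\Big(\theta\sum_{t\le T}d_t-\frac{\theta^2}2\sum_{t\le T}\big(G(\xi_t)^2+\mathbb EG^2\big)\Big)$$

is a nonnegative supermartingale starting at $1$. The probability that it ever exceeds $j^2$ is at most $j^{-2}$.

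Take $\theta=\pm\sqrt{2^{-j}\log j}$ for $j\ge2$. The strong law gives $\sum_{t\le T}G(\xi_t)^2=O(T)$. The Borel–Cantelli lemma then gives $\max_{T\le2^j}X_T=O(\sqrt{2^j\log j})$ almost surely. □

### A.4 Proof of Theorem 1, Item 3

For both algorithms, the constants $m$ and $M$ in Lemma 1 are deterministic.

**The denominator varies continuously with $a_t$.** For $k\le T$ and $a_T>0$, we claim that

$$b_T-b_k\le C\,(1-a_k/a_T)^{1/3}\,a_T. \tag{11}$$

This is immediate for SOLO FTRL, and also when $a_k=0$. For scale-free MADGRAD put $\vartheta=a_k/a_T$. Then $\lambda_k\ge\vartheta\lambda_T$ and $v_k\ge\vartheta v_T$. Also $\nu_{T,d}-\nu_{k,d}\le(1-\vartheta^2)\lambda_Tv_T^2$. Hence

$$\lambda_T^2v_T\nu_{T,d}-\lambda_k^2v_k\nu_{k,d}\le(2-\vartheta^2-\vartheta^3)a_T^3\le5(1-\vartheta)a_T^3 .$$

Subadditivity of the cube root gives (11).

**A potential for the solution set.** Fix an integer $R$ such that $S\subset\{\|x\|\le R\}$. By item 1, it suffices to prove convergence in probability on $\{\sup_t\rho_t\le R\}$.

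Let $W_t=\min_{u\in S}W_t(u)$. Let $u_t\in S$ attain $W_{t-1}$, with $u_t=x^*$ if $A_{t-1}=0$. The point $u_t$ is predictable, so

$$d_t=\big(\Delta_t-f_t(x_t)+f_t(u_t)\big)\mathbf 1\{\|x_t\|\le R\}$$

is a martingale difference. Choose an integrable $G\ge G_R$ with $|d_t|\le G(\xi_t)$. On our event, (3) gives

$$W_t+\lambda_t\Delta_t\le W_{t-1}+\lambda_td_t+Ce_t. \tag{12}$$

**Noise over the last $n$ rounds.** With sums restricted to $t\ge1$, define

$$B_T(n)=\max_{T-n\le k\le T}\Big|\sum_{k<t\le T}d_t\Big|+\Big(\sum_{T-n<t\le T}G(\xi_t)^2\Big)^{1/2}.$$

Apply Lemma 3 with $p=1$ to the rounds $T-2^j<t\le T$. It gives $\mathbb P(B_T(2^j)>3\delta2^j)\le\pi_j$ for every $T$. Since $B_T(n)$ is nondecreasing in $n$,

$$\lim_{n_0\to\infty}\ \sup_T\ \mathbb P\big(\exists n\ge n_0:\ B_T(n)>6\delta n\big)=0\qquad\text{for every }\delta>0. \tag{13}$$

We split the event $\{\sup_t\rho_t\le R\}$ into two parts.

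**Case 1: $v_T$ stays bounded.** Then $g_t\to0$. If $v_T$ is eventually positive, then $a_{t-1}/a_t\to1$, so (7) and (11) give $\|x_{t+1}-x_t\|\le\ell_t\to0$. If $v_T$ is always zero, the iterates do not move.

We have $\Delta_t\le d_t+2R\|g_t\|$, and $F$ is Lipschitz on the ball of radius $R$. For each fixed $n$, therefore,

$$\Delta_T=\frac1n\sum_{T-n<t\le T}\Delta_t+o(1)\le\frac{B_T(n)}n+o(1).$$

By (13), $\Delta_T\to0$ in probability on this part.

**Case 2: $v_T\to\infty$.** Write $o_P$ for convergence in probability on this part. Fix $J\ge1$ and let $n=\lceil Jv_T\rceil$.

Lemma 3 gives $v_T=o(T)$, so $\lambda_{T-2n}/\lambda_T\to1$. The event in (13) covers all large $n$ at once, so it applies to this random $n$. It gives $B_T(2n)=o_P(v_T)$. Hence $a_{T-2n}/a_T=1-o_P(1)$, and (11) gives $b_T-b_{T-2n}=o_P(a_T)$.

Now use (7) and (8). In both, the contribution of rounds before $T-2n$ is discounted geometrically in $n$, and $n\to\infty$. We obtain

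$$\max_{T-n\le t\le T}\ell_t=o_P(1),\qquad \sum_{T-n<t\le T}e_t=o_P(a_T).$$

Sum (12), and use (1) to bound the noise by $\lambda_TB_T(n)$. Uniformly over $T-n\le k\le T$,

$$W_T+\sum_{t=k+1}^T\lambda_t\Delta_t\le W_k+o_P(a_T). \tag{14}$$

First take $k=T-n$. Since $W_k\le2MR^2a_T$, some $k'\in(T-n,T]$ satisfies

$$\Delta_{k'}\le\frac{2MR^2}{J}+o_P(1).$$

Then take $k=k'$ in (14). Using $\|z_{t+1}-x_t\|\le\ell_t$,

$$m\operatorname{dist}(x_T,S)^2\le M\operatorname{dist}(x_{k'},S)^2+o_P(1).$$

As $J$ is arbitrary, Proposition 1 shows that $\operatorname{dist}(x_T,S)\to0$ in probability on this part. Together with Case 1, this proves $F(x_T)\to F^*$ in probability. □
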